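# Exact Limits of Event-Triggered Secure Consensus over Unobserved Markovian Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication event-triggering can save in mean-square consensus when undirected links switch according to a Markov process and can be discovered only by transmitting. The agents are identical controllable and observable linear systems with growth rate $a\ge0$, distinct labels, and outputs under bounded deception attacks. An event is a delay-free two-way exchange with the current neighbors. A protocol must preserve an existing agreement, and must serve every network with a $k$-edge-connected backbone at least as reliable as independent copies of a given Markov link.

Suppose the agents know only that their number lies in $[N_0,N_1]$, where $N_0>k$. If $N_1\ge 2N_0$, no causal protocol with $r$ events per agent and unit time guarantees a mean-square decay rate above $k\Gamma(r)-2a$, where $\Gamma$ depends only on the link. Time-triggered protocols attain every smaller nonnegative rate. For two-state links, $\Gamma$ is explicit and periodic triggering suffices. If $N_1<2N_0$, an observer-based event-triggered protocol attains every nonnegative rate below the limit for unrestricted communication, using finitely many events. More generally, whenever that limit is positive, exponential consensus at zero event rate is possible exactly when no possible team of agents is a disjoint union of smaller possible teams.

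**Index Terms.** Multi-agent systems, deception attacks, randomly switching topologies, event-triggered control, fundamental limits.

## I. INTRODUCTION

A secure consensus protocol for a multi-agent system (MAS) has to cope with falsified measurements, failing links and a limited communication budget. Wang, Zeng, Guo and Duan [1] brought these three difficulties together. They proposed an observer-based event-triggered controller for linear agents under deception attacks and Markovian switching topologies, with the aim of saving communication while using only local information. This raises the question of how much communication can be saved under that restriction.

The effect of random switching is better understood when communication is free. For single integrators with balanced weights, connectivity of the union graph characterizes consensus under ergodic Markovian switching [2]. For independent topologies, Bajović *et al.* [3] identified the exact rate of convergence in probability and related it to a minimum cut. Gupta *et al.* [4] obtained a cut condition for controlling an unstable plant over an erasure network. Chen *et al.* [5] recently treated exponentially unstable agents over jointly connected networks. These results place no budget on transmission attempts.

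Event-triggering is meant to reduce such attempts. It outperforms periodic sampling for a single noisy integrator [6], but the survey [7] lists quantitative comparisons for consensus as an open problem. Meister *et al.* [8] showed that periodic sampling outperforms a level-triggering rule for sufficiently many noisy integrators on a fixed graph. Nishida and Okano [9] bounded the cost of an event-triggered design relative to communication at every step. These comparisons concern particular triggering rules.

Switching topologies add a difficulty of their own. The controller in [1] uses the current adjacency weights. An agent without a separate link sensor, however, learns that a link exists only when a packet crosses it. A group that has agreed and fallen silent may therefore never notice another silent group that has agreed on something else. We compute the cost of this obstruction. The contributions, all under the model of Section II, are as follows.

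1. We determine the trade-off between event rate and mean-square decay rate over all causal protocols, apart from its boundary, when the possible teams can merge. This includes every case in which the team size is known only to lie in $[N_0,N_1]$ with $N_1\ge2N_0$. Time-triggered protocols attain the trade-off, so event-triggering does not improve it (Theorem 1).
2. We characterize the prior information about team membership that permits exponential consensus at zero event rate. For a size interval, the condition is $N_1<2N_0$. The corresponding protocol has a minimum inter-event time and eventually stops transmitting (Theorem 2).
3. For reversible links with one down state, we evaluate the trade-off in closed form and attain it by periodic triggering with slightly different periods (Theorem 3).

Several ingredients have precedents. The limit for unrestricted communication is a cut exponent of the type in [3], [4]. Indistinguishability arguments and protocols that eventually fall silent are standard in distributed computing [10], and knowledge of the size within a factor of two appears in symmetry breaking on rings [11]. Optimal probing has been studied for neighbor discovery [12], [13]. Our converse uses the pairwise averaging of Plotkin's bound [14], and Theorem 3 uses Kendall's representation of infinitely divisible return probabilities [15]. To our knowledge, the trade-off and the characterization are new.

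Section II formulates the problem. Section III gives the protocols and the matching converses. Section IV evaluates them for a spacecraft example, and Section V concludes.

## II. PROBLEM FORMULATION

### A. Notation

Let $\mathbb N=\{1,2,\dots\}$ and $(y)_+=\max(y,0)$. We write $|X|$ for cardinality, $\operatorname{Leb}$ for Lebesgue measure and $\operatorname{frac}$ for the fractional part. A graph is $k$-edge-connected if at least $k$ edges leave every nonempty proper subset of its vertices. The letter $c$ denotes a finite constant that may change from line to line. It may depend on the network and the design, but not on time, initial states or attacks.

We use the uniform form of Weyl's theorem [16]. If $1,\vartheta,\vartheta'$ are rationally independent, the fraction of integers $b$ in a window for which $(b\vartheta,b\vartheta')\bmod 1$ lies in a given rectangle tends to its area as the window grows, uniformly in the position of the window. The same holds for the flow $y\mapsto(y/h,y/h')\bmod1$ if $h/h'$ is irrational.

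### B. System model

A *team* is a finite set $\mathcal V\subset\mathbb N$ of labels, with $N=|\mathcal V|$. Agent $i\in\mathcal V$ obeys
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i. \tag{1}$$
Let $\bar x$ be the average state and let $\delta$ stack the errors $x_i-\bar x$.

**Assumption 1.** The pair $(A,B)$ is controllable, $(C,A)$ is observable, and the largest real part $a$ of an eigenvalue of $A$ is nonnegative.

A *network* consists of a team and undirected graphs $\mathcal G_{\sigma(t)}$ on it, where $\sigma$ is a right-continuous finite-state Markov process. An edge is *up* at time $t$ if it belongs to $\mathcal G_{\sigma(t)}$, and *down* otherwise. Every one of these graphs may be disconnected.

Reliability is measured against a *reference link*. This is an irreducible finite-state Markov process $\theta$ with generator $Q$, invariant distribution $\pi$, and a nonempty proper subset $D$ of down states. For finite $X\subset[0,\infty)$, put
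$$\Phi(X)=-\log \mathbb P_\pi\{\theta(t)\in D\text{ for all }t\in X\}. \tag{2}$$
The function $\Phi$ is nonnegative, increasing under inclusion and translation invariant. Let $-\lambda<0$ be the largest real part of an eigenvalue of the principal submatrix $Q_D$. For a two-state link, $\lambda$ is the recovery rate, and we denote the failure rate by $\mu$.

Fix $k\ge1$ and a nonempty family $\mathcal T$ of teams, each with at least $k+1$ members. This family describes what the agents know in advance about their team.

**Assumption 2.** The network is *admissible*. That is, $\mathcal V\in\mathcal T$, and there are a $k$-edge-connected graph on $\mathcal V$, called the backbone, and a constant $c$ such that
$$\mathbb P_p\{e_l\text{ is down at all times in }X_l,\ l=1,\dots,k\}\le c\exp\Big(-\sum_{l=1}^k\Phi(X_l)\Big) \tag{3}$$
for every initial mode $p$, all distinct backbone edges $e_1,\dots,e_k$, and all finite sets $X_l\subset[0,\infty)$.

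**Remark 1.** Condition (3) holds if each backbone edge is either permanent or an independent copy of the reference link. For $k=1$ it requires no independence.

In fact, every ergodic switching process with connected union graph, as in [1], satisfies (3) with $k=1$ and a suitable two-state link. There is $\nu\in(0,1)$ such that, from any mode, each union edge is up with probability at least $\nu$ at each time $t\ge1$. Choose $X'\subset X$ greedily, with gaps at least one and $X\subset X'+[0,1)$. The probability in (3) is then at most $(1-\nu)^{|X'|-1}$. For $\mu=1$ and $\lambda=\nu/2$, we have $\Phi(X)\le(\lambda+\log(1+\lambda))|X'|\le\nu|X'|$, which gives (3).

### C. Deception attacks

Following [1], agent $i$ measures
$$\breve y_i(t)=y_i(t)+\alpha_i(t)\varepsilon_i(t),\qquad\alpha_i(t)\in\{0,1\}. \tag{4}$$

**Assumption 3.** The signals $\alpha_i,\varepsilon_i$ are measurable, and $\sum_i\|\varepsilon_i(t)\|^2\le\tau$ for a constant $\tau\ge0$.

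No law is imposed on $\alpha_i$, and our protocols do not use $\tau$. Packets between agents are not attacked.

### D. Protocols and objective

Each agent knows its label, a common clock, $(A,B,C)$, $k$, $\mathcal T$ and the reference link. It may use a private random seed, independent of $\sigma$ and of the other seeds. It does not observe $\sigma$.

When an agent *triggers*, it exchanges packets in both directions with its current neighbors. Packets have arbitrary size and no delay. A *protocol* specifies each agent's inputs, triggering decisions and packets as causal measurable functions of its seed, its measurements and the packets it has received. We require a unique closed-loop solution, with finitely many events in bounded intervals.

Let $X_i$ be the set of triggering instants of agent $i$, and put $X_i^t=X_i\cap[0,t]$. The protocol is *time-triggered* if $X_i$ depends only on the label and the seed.

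**Definition 1.** A protocol *attains* $(\kappa,r)\in[0,\infty)^2$ if the following hold on every admissible network.

- **(P1)** For all deterministic initial states, all $\tau\ge0$ and all attacks satisfying Assumption 3,
$$\mathbb E\|\delta(t)\|^2\le c\big(e^{-\kappa t}\|\delta(0)\|^2+\tau\big).$$
- **(P2)** If there is no attack and all agents start at the same state $v$, then $x_i(t)=e^{At}v$ almost surely.
- **(P3)** For all initial states and attacks, $\limsup_{t\to\infty}\frac1{Nt}\sum_i|X_i^t|\le r$ almost surely.

Condition (P2) excludes the solution in which each agent steers itself to zero without communicating.

The main converse needs only weaker conditions. Fix a unit left eigenvector $w$ of $A$ whose eigenvalue has real part $a$, and put $z_i(t)=e^{-at}|w^*x_i(t)|$.

- **(P1′)** Without attack, $\mathbb E\|\delta(t)\|^2=O(e^{-\kappa t})$ for each admissible network and each initial state.
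- **(P2′)** On the permanent complete graph of any $\mathcal V\in\mathcal T$, for each $\rho\ge0$ there are an agent $o$ and an initial state such that, without attack, $\rho<\liminf z_o\le\limsup z_o<\infty$ with positive probability.

Clearly (P1) implies (P1′). Also (P2) implies (P2′), since $z_i\equiv|w^*v|$ along a free motion.

**Definition 2.** The family $\mathcal T$ is *decomposable* if one of its members is a disjoint union of two or more members. It is *mergeable* if, for every $M$, it contains $M$ pairwise disjoint teams whose pairwise unions also belong to $\mathcal T$.

## III. MAIN RESULTS

The trade-off is governed by how quickly two independently drawn schedules discover a link. Define
$$\Gamma_T(r)=\frac1T\sup\mathbb E\,\Phi(X\cup X'),\qquad \Gamma(r)=\limsup_{T\to\infty}\Gamma_T(r). \tag{5}$$
The supremum is over independent, identically distributed random finite subsets $X,X'$ of $[0,T]$ that take finitely many values and satisfy $\mathbb E|X|\le rT$.

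**Lemma 1.** Let $c_0=-\log\min_j\pi_j$. There is a constant $c_1$, depending only on the reference link, such that the following hold.

(i) If no point of $X$ exceeds a point of $Y$, then $\Phi(X\cup Y)\ge\Phi(X)+\Phi(Y)-c_0$.

(ii) $\Phi(X)\le c_1|X|$.

(iii) $\mathbb P_\pi\{\theta\in D\text{ throughout }[0,t]\}\ge e^{-c_0-\lambda t}$.

(iv) For $0<\gamma<\lambda$ there is $h>0$ such that $\Phi(h\mathbb N\cap(s,t])\ge\gamma(t-s)-c$ for all $0\le s\le t$.

In particular, $0\le\Gamma(r)\le\min\{2c_1r,\lambda\}$.

*Proof:* Part (i) follows from the Markov property and the bound $\mathbb P_j\le e^{c_0}\mathbb P_\pi$ for each state $j$.

For (ii), fix $d\in D$. The function $(e^{Qt})_{dd}$ is positive and continuous, with limit $\pi_d$. Write its infimum as $e^{-c_1}$, so that $0<e^{-c_1}\le\pi_d$. The probability of being at $d$ at all times in $X$ is at least $e^{-c_1|X|}$.

The probability in (iii) is $\pi_D^Te^{Q_Dt}\mathbf 1$. The entries of the nonnegative matrix $e^{Q_Dt}$ sum to at least its spectral radius $e^{-\lambda t}$.

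For (iv), put $P_h=(e^{Qh})_D=I+h(Q_D+O(h))$. By Perron–Frobenius and continuity of eigenvalues, its spectral radius is $1-\lambda h+o(h)$, which is below $e^{-\gamma h}$ for small $h$. The probability of being down at $j\ge1$ consecutive grid points is therefore $\pi_D^TP_h^{j-1}\mathbf 1\le ce^{-\gamma hj}$. ∎

All our protocols share one local controller. On $[0,1]$, agent $i$ applies $u_i=0$, does not trigger, and computes
$$v_i=\Big(\int_0^1e^{A^Ts}C^TCe^{As}ds\Big)^{-1}\int_0^1e^{A^Ts}C^T\breve y_i(s)\,ds. \tag{6}$$
It stores a set $S_i$ of labels, initially $\{i\}$, together with the vectors $v_j$ for $j\in S_i$. At an exchange, both agents take the union of their sets. Packets carry the data held just before the exchange.

For $t\ge1$, the observer and controller are
$$\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+Bu_i+G(\breve y_i-C\hat x_i),&\hat x_i(1)&=e^Av_i,\\
u_i&=K\big(e^{At}m_i(t)-\hat x_i\big),& m_i(t)&=\frac1{|S_i(t)|}\sum_{j\in S_i(t)}v_j.
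\end{aligned} \tag{7}$$
Choose $G$ and $K$ so that $A-GC$ and $A-BK+\frac\kappa2I$ are Hurwitz. Let $\Theta$ be the first time at which $S_i=\mathcal V$ for all $i$.

**Lemma 2.** Suppose that $\Theta$ depends only on the switching path and that $\mathbb Ee^{\beta\Theta}<\infty$ for some $\beta>\kappa+2a$. Then (6)–(7) satisfy (P1) and (P2).

*Proof:* By (6), $\|v_i-x_i(0)\|\le c\sqrt\tau$. The estimation error $q_i=\hat x_i-x_i$ satisfies $\dot q_i=(A-GC)q_i+G\alpha_i\varepsilon_i$, so $\|q_i(t)\|\le c\sqrt\tau$ for $t\ge1$.

Let $\bar v$ be the mean of the $v_i$, and put $\Delta=\max_i\|v_i-\bar v\|\le\|\delta(0)\|+c\sqrt\tau$. The tracking error $\eta_i=x_i-e^{At}\bar v$ obeys
$$\dot\eta_i=(A-BK)\eta_i-BKq_i+BKe^{At}(m_i-\bar v),$$
with $\|\eta_i(1)\|\le c(\Delta+\sqrt\tau)$. Here $\|m_i-\bar v\|\le\Delta$, and $m_i=\bar v$ from time $\Theta$ on.

Since $(\beta-\kappa)/2>a$, we have $\|e^{At}\|\le ce^{(\beta-\kappa)t/2}$. Variation of constants gives
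$$\begin{aligned}
\|\eta_i(t)\|&\le c\sqrt\tau+c\Delta e^{-\kappa t/2}\Big(1+\int_0^\Theta e^{\beta s/2}ds\Big)\\
&\le c\sqrt\tau+c\Delta e^{-\kappa t/2}e^{\beta\Theta/2}.
\end{aligned}$$
Squaring, taking expectations and using $\|\delta\|^2\le\sum_i\|\eta_i\|^2$ proves (P1) for $t\ge1$. On $[0,1]$ the motion is free, so (P1) holds there too. Under the hypotheses of (P2), $\tau=\Delta=0$ and $\bar v=v$, whence $\eta_i\equiv0$. ∎

**Lemma 3.** On an admissible network, suppose that the agents store label sets determined by the past of $\sigma$. Suppose these sets change at most $J$ times in total, at instants from a deterministic locally finite set. Let $\Theta'$ be the first time $t\ge1$ at which they are in a prescribed configuration.

For each backbone edge $e$, let $Y_e$ be a deterministic locally finite set with
$$\Phi(Y_e\cap(s,t])\ge\gamma(t-s)-c\qquad(1\le s\le t), \tag{8}$$
where $\gamma>0$. Assume that at each $s\in[1,\Theta')$ one can select $k$ backbone edges, using only the past, with the following property: the stored sets next change no later than the first $t>s$ at which some selected edge $e$ is up and $t\in Y_e$.

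Then $\mathbb Ee^{\beta\Theta'}<\infty$ for every $\beta<k\gamma$.

*Proof:* Put $s_0=1$. If $s_l<\Theta'$, let $s_{l+1}$ be the time of the next change. Otherwise put $s_{l+1}=s_l$. The Markov property at $s_l$, together with (3) and (8), gives
$$\mathbb P\{s_{l+1}-s_l>y\mid\sigma|_{[0,s_l]}\}\le ce^{-k\gamma y}.$$
Thus each $s_l$ is almost surely finite, and the conditional expectation of $e^{\beta(s_{l+1}-s_l)}$ is bounded by a constant. There are at most $J$ changes, so $s_J=\Theta'$ almost surely. Conditioning $J$ times proves the claim. ∎

**Theorem 1.** Under Assumptions 1–3, let $\kappa,r\ge0$.

(a) If $\kappa+2a<k\Gamma(r)$, then (6)–(7) with a deterministic time-triggered schedule attain $(\kappa,r)$, with a positive minimum inter-event time.

(b) If $\mathcal T$ is mergeable and any protocol attains $(\kappa,r)$, then
$$\kappa+2a\le k\Gamma(r). \tag{9}$$
This remains true if only (P1′) and (P2′) are assumed, and (P3) is required only on permanent complete graphs without attack.

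(c) If $\mathcal T$ contains every team of some size $N$, then (9) holds for each time-triggered protocol that attains $(\kappa,r)$.

*Proof of (a):* Choose $\gamma$ with $(\kappa+2a)/k<\gamma<\Gamma(r)$. By (5), there are $T>0$, finite sets $Z_1,\dots,Z_m\subset[0,T]$ and probabilities $\nu_1,\dots,\nu_m$ such that
$$\sum_l\nu_l|Z_l|\le rT,\qquad \sum_{l,l'}\nu_l\nu_{l'}\Phi(Z_l\cup Z_{l'})-c_0>\gamma(T+1). \tag{10}$$
Partition $[0,1)$ into intervals $I_l$ of lengths $\nu_l$. Let $\vartheta_i$ be the square root of the $i$-th prime. For each $b\in\mathbb N$, agent $i$ triggers at the times
$$b(T+1)+Z_l,\qquad\text{where }\operatorname{frac}(b\vartheta_i)\in I_l .$$
Inter-event times are bounded below, because there are finitely many $Z_l$ and consecutive blocks are separated by at least one time unit. By Weyl's theorem, the event rate is $\sum_l\nu_l|Z_l|/(T+1)\le r$.

For $i\ne j$, the numbers $1,\vartheta_i,\vartheta_j$ are rationally independent. Hence the two agents use the pair $(Z_l,Z_{l'})$ with frequency $\nu_l\nu_{l'}$, uniformly over long windows of blocks. Apply Lemma 1(i) to the complete blocks in $(s,t]$. With (10), this gives (8) for $Y_{\{i,j\}}=X_i\cup X_j$.

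The sets $S_i$ change at most $N^2$ times. Before $\Theta$, some label $o$ is not known to every agent. At least $k$ backbone edges leave $\{i:o\in S_i\}$, and an exchange over any of them changes a set. Lemmas 3 and 2, with $\kappa+2a<\beta<k\gamma$, complete the proof.

*Proof of (b):* It suffices to treat $r>0$. A protocol with event rate zero meets every positive budget, and $\Gamma(r)\to0$ as $r\downarrow0$. Throughout the proof there is no attack.

*Step 1: Isolated teams.* Fix $M\ge2$ and $\zeta>0$, and take teams $\mathcal V_1,\dots,\mathcal V_M$ as in Definition 2. Run the protocol on each team separately, on its permanent complete graph. These runs are independent, because they use disjoint seeds.

Put $\rho_1=0$. Given $\rho_g$, condition (P2′) provides an initial state for team $g$, an agent $o_g\in\mathcal V_g$ and a finite $\rho_{g+1}$ such that
$$\rho_g<\liminf z_{o_g}\le\limsup z_{o_g}<\rho_{g+1}-1$$
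with positive probability.

By independence and (P3), there are a deterministic $t_0$ and an event $\Omega_0$ of positive probability, determined by the seeds, with the following property. On $\Omega_0$, for all $t\ge t_0$ and $g\ne g'$,
$$\|x_{o_g}(t)-x_{o_{g'}}(t)\|\ge e^{at},\qquad\frac1{|\mathcal V_g|}\sum_{i\in\mathcal V_g}|X_i^t|\le rT, \tag{11}$$
where $T=(1+\zeta)t$. In Steps 2 and 3, $X_i^t$ always refers to these isolated runs.

*Step 2: Joining two teams.* A configuration $\omega$ consists of an ordered pair $g\ne g'$, distinct agents $i_1,\dots,i_k\in\mathcal V_g$, and distinct agents $j_1,\dots,j_k\in\mathcal V_{g'}$. Keep the two complete graphs, and join $i_l$ to $j_l$ by independent stationary reference links.

This network is admissible. Its team belongs to $\mathcal T$, a cut that splits one of the complete graphs has at least $k$ edges, and the remaining cut has exactly $k$.

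Use the initial states and seeds of the isolated runs. Suppose that link $l$ is down at every instant of $X^t_{i_l}\cup X^t_{j_l}$, for each $l$. Then the two isolated runs together solve the joined closed loop on $[0,t]$, since no packet crosses between the teams. By uniqueness they are its solution. Given the seeds, this happens with probability $e^{-H_\omega(t)}$, where
$$H_\omega(t)=\sum_{l=1}^k\Phi(X^t_{i_l}\cup X^t_{j_l}).$$
Since $\|\delta\|^2\ge\frac12\|x_i-x_j\|^2$ for any two agents, (11) gives
$$\mathbb E_\omega\|\delta(t)\|^2\ge\tfrac12e^{2at}\,\mathbb E\big[\mathbf 1_{\Omega_0}e^{-H_\omega(t)}\big]. \tag{12}$$

*Step 3: Averaging over configurations.* Choose $(g,g')$ uniformly among distinct ordered pairs, and then choose the two $k$-tuples uniformly and independently. Denote the resulting average by $\langle\cdot\rangle$.

Fix seeds in $\Omega_0$. Draw a uniform team, then a uniform member $i$ of it, and put $X=X_i^t$. By (11), this random set is allowed in (5). Two independent draws come from different teams with probability $1-1/M$. Conditional on that event, they have the law of $(X^t_{i_l},X^t_{j_l})$, for each $l$. Since $\Phi\ge0$,
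$$\langle H_\omega(t)\rangle\le\frac{kM}{M-1}\,T\,\Gamma_T(r).$$
Averaging (12) and applying Jensen's inequality yields
$$\big\langle\mathbb E_\omega\|\delta(t)\|^2\big\rangle\ge\tfrac12\mathbb P(\Omega_0)\exp\Big(2at-\frac{kM}{M-1}T\,\Gamma_T(r)\Big). \tag{13}$$
The left side is a fixed average over finitely many networks, so it is $O(e^{-\kappa t})$ by (P1′). Therefore
$$\kappa+2a\le\frac{kM}{M-1}(1+\zeta)\Gamma(r).$$
Letting $M\to\infty$ and $\zeta\downarrow0$ proves (9).

*Proof of (c):* Again assume $r>0$. Take a pool of $MN$ labels and apply (P3) to $M$ disjoint teams covering it. On an event of positive probability, determined by the seeds, the pool average of $|X_i^t|$ is at most $r(1+\zeta)t$ for all $t$ beyond a deterministic time.

For distinct labels $i,j_1,\dots,j_{N-1}$ in the pool, put a permanent complete graph on the $j_l$. Join $i$ to $j_1,\dots,j_k$ by independent stationary reference links. Since $N\ge k+1$, this graph is $k$-edge-connected, so the network is admissible. Start agent $i$ at a real vector $v$ with $|w^*v|=1$, and start the others at zero.

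Suppose each link $\{i,j_l\}$ is down at all times in $X_i^t\cup X_{j_l}^t$. Then agent $i$ behaves as in the run, with the same seeds and switching path, in which everybody starts at $v$. The others behave as in the run in which everybody starts at zero. By (P2), $\|x_i(t)-x_{j_1}(t)\|\ge e^{at}$.

Thus (12) holds with $i_l=i$. Average uniformly over the ordered choices of labels. Two independent uniform labels differ with probability $1-1/(MN)$, so Step 3 applies with $MN$ in place of $M$. ∎

**Remark 2.** Part (b) restricts behavior on permanent complete graphs. To guarantee $\kappa+2a>0$ over a mergeable family, a protocol must keep transmitting at a positive rate on some such graphs, although no link fails and no attack occurs. With $\kappa=0$ and $a>0$, this is needed even for mean-square boundedness. The obstruction comes from rare long sequences of failed attempts, and makes no assertion about almost sure convergence.

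We now show when this obstruction disappears. Besides $S_i$, let agent $i$ store records $R_{ij}$ of what it knows about $S_j$. Set $R_{ii}=S_i$ at all times, and initially $R_{ij}=\emptyset$ for $j\ne i$. At an exchange with agent $l$, it replaces $R_{ij}$ by $R_{ij}\cup R_{lj}$ for every $j\neq i$.

Call agent $i$ *settled* if
$$S_i\in\mathcal T\quad\text{and}\quad R_{ij}=S_i\ \text{ for all }j\in S_i. \tag{14}$$
With the convention $t_0^i=1$, its triggering instants are
$$t^i_{l+1}=\inf\{t\in h\mathbb N:\ t>t_l^i,\ \text{(14) fails just before }t\}. \tag{15}$$
A settled agent still answers its neighbors, and it resumes triggering if a packet makes (14) false.

**Theorem 2.** Under Assumptions 1–3, let $\kappa\ge0$.

(a) If any protocol attains $(\kappa,r)$ for some $r$, then $\kappa+2a\le k\lambda$.

(b) If $\mathcal T$ is not decomposable and $\kappa+2a<k\lambda$, then (6), (7) and (15), with a suitable $h>0$, attain $(\kappa,0)$. Each agent's inter-event times are at least $h$, and the total number of events has finite moments of all orders.

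(c) If some $\mathcal V\in\mathcal T$ is a disjoint union of two or more members of $\mathcal T$, then every protocol attaining $(\kappa,r)$ satisfies $\kappa+2a\le2c_1|\mathcal V|\,r$.

Consequently, for $0<\kappa+2a<k\lambda$, the pair $(\kappa,0)$ is attainable if and only if $\mathcal T$ is not decomposable.

*Proof of (a):* On any team in $\mathcal T$, use the network and initial state from the proof of Theorem 1(c). By Lemma 1(iii), all $k$ random links remain down throughout $[0,t]$ with probability at least $e^{-kc_0-k\lambda t}$. On this event no packet can cross, whatever the triggering rule. The same comparison of runs gives $\|\delta(t)\|^2\ge\frac12e^{2at}$, and (P1) yields the bound.

*Proof of (b):* Choose $\gamma$ with $(\kappa+2a)/k<\gamma<\lambda$, and take $h$ from Lemma 1(iv). Let $\Theta'\ge\Theta$ be the first time at which $R_{ij}=\mathcal V$ for all $i,j\in\mathcal V$. We apply Lemma 3 with $Y_e=h\mathbb N$ and $J=N^3$.

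The successive values of $S_j$ are nested. By induction over exchanges, every nonempty record $R_{ij}$ is therefore a past or present value of $S_j$.

At a given time, call a set *certified* if it equals $S_i$ for a settled agent $i$. By (14), a certified set has been a value of $S_j$ for each of its members $j$. Hence two certified sets that intersect are nested. The maximal certified sets are thus pairwise disjoint members of $\mathcal T$.

Consider a time $s<\Theta$. The set $\mathcal V$ is not certified, since otherwise every $S_j$ would equal $\mathcal V$. Because $\mathcal T$ is not decomposable, the certified sets do not cover $\mathcal V$.

If some agent is settled, choose a label $o\in\mathcal V$ outside all certified sets. No settled agent knows this label. If no agent is settled, choose any $o\in\mathcal V$ that is not known to everybody. In both cases, $\{i:o\in S_i\}$ is a nonempty proper subset of $\mathcal V$ consisting of unsettled agents.

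Select $k$ backbone edges leaving this subset. Until the stored sets change, each selected edge has an endpoint that triggers at every grid time. An exchange over that edge passes on $o$, as Lemma 3 requires.

Now let $\Theta\le s<\Theta'$. Choose $j$ for which $\{i:R_{ij}\ne\mathcal V\}$ is nonempty. This set excludes $j$, and its members are unsettled because $S_i=\mathcal V$. Select $k$ backbone edges leaving it. Again each has an endpoint that triggers at every grid time, and an exchange changes that endpoint's record of $j$.

Lemma 3 gives $\mathbb Ee^{\beta\Theta'}<\infty$ for $\beta<k\gamma$, and Lemma 2 gives (P1) and (P2). After $\Theta'$ all agents remain settled. The total number of events is at most $N\Theta'/h$, which proves the remaining claims.

*Proof of (c):* Write $\mathcal V=\mathcal V_1\sqcup\dots\sqcup\mathcal V_m$ with $m\ge2$ and $\mathcal V_g\in\mathcal T$. Put a permanent complete graph on each part. Join consecutive parts by a matching of $k$ reference links, all stationary and independent. This network is admissible. Start $\mathcal V_1$ at $v$ with $|w^*v|=1$, and all other agents at zero.

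By (P2), the isolated parts move freely. By (P3), for any $\zeta>0$ their schedules satisfy $\sum_i|X_i^t|\le(r+\zeta)|\mathcal V|t$ for all $t$ beyond a deterministic time, on an event $\Omega_0$ of positive probability.

Each agent meets at most two random links. Lemma 1(ii) and the argument for (12) therefore give
$$\mathbb E\|\delta(t)\|^2\ge\tfrac12\mathbb P(\Omega_0)\exp\big(2at-2c_1(r+\zeta)|\mathcal V|t\big).$$
Compare with (P1) and let $\zeta\downarrow0$. ∎

**Remark 3.** The rule (15) excludes Zeno behavior. It depends only on labels, so a deception attack cannot provoke events.

The proof of Theorem 2(a) applies even if the agents observe $\sigma$. Slowing the link down preserves its invariant distribution and sends $\lambda$ to zero. Design conditions that involve the switching process only through that distribution, such as those in [1], therefore cannot by themselves guarantee a prescribed positive decay rate when $a\ge0$. No estimate from [1] is used here.

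**Remark 4.** The limits do not depend on replies being free. Charging for replies only increases the count in the converses. In Theorem 1(a), a reply is needed only when it enlarges the caller's set, which happens finitely often. In Theorem 2(b), the total number of packets is finite.

It remains to evaluate $\Gamma$. The next theorem covers every two-state link.

**Theorem 3.** Suppose that the reference link is reversible and $D=\{d\}$. Put $\varphi(h)=-\log(e^{Qh})_{dd}$. Then, for $r>0$,
$$\Gamma(r)=2r^2\int_0^{1/r}\varphi(h)\,dh. \tag{16}$$
Moreover, let $L\in\mathbb N$ and let agent $i$ trigger periodically, at
$$X_i=h_i\mathbb N\cap(1,\infty),\qquad h_i=2^{1/(i+L)}/r. \tag{17}$$
Under Assumptions 1–3, the controller (6)–(7) then attains $(\kappa,r)$ whenever $\kappa\ge0$ and $\kappa+2a<2^{-1/L}k\Gamma(r)$.

*Proof:* By reversibility and the spectral theorem, $(e^{Qh})_{dd}$ equals $\pi_d$ plus a nonnegative combination of decaying exponentials. It is therefore log-convex. Thus $\psi=-\varphi''\ge0$, while $\varphi(0)=0$, $\varphi'(\infty)=0$ and $\varphi(\infty)=-\log\pi_d$. Integrating twice gives
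$$\varphi(h)=\int_0^\infty\min(h,\xi)\psi(\xi)\,d\xi. \tag{18}$$

For $X=\{t_1<\dots<t_n\}$, the Markov property gives $\Phi(X)=\varphi(\infty)+\sum_l\varphi(t_{l+1}-t_l)$. The set $X+[0,\xi)$ has measure $\xi+\sum_l\min(t_{l+1}-t_l,\xi)$. Hence
$$\Phi(X)=\int_0^\infty\operatorname{Leb}\big(X+[0,\xi)\big)\psi(\xi)\,d\xi, \tag{19}$$
and this also holds for $X=\emptyset$.

Put $\chi(y)=1-(1-y)_+^2$ for $y\ge0$. This function is nondecreasing and concave, with $\chi(0)=0$. Direct integration gives $\chi(r\xi)=2r^2\int_0^{1/r}\min(h,\xi)\,dh$. By (18), the right side of (16) equals
$$\Gamma_*=\int_0^\infty\chi(r\xi)\psi(\xi)\,d\xi.$$

To bound $\Gamma$ from above, let $X,X'$ be allowed in (5). Fix $\xi>0$ and put $f(y)=\mathbb P\{y\in X+[0,\xi)\}$. This function vanishes outside $[0,T+\xi]$, and $\int f\le r\xi T$. Independence and Jensen's inequality give
$$\mathbb E\operatorname{Leb}\big((X\cup X')+[0,\xi)\big)=\int_0^{T+\xi}\chi(f(y))\,dy\le(T+\xi)\chi(r\xi).$$
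By (19), $T\Gamma_T(r)\le T\Gamma_*+\varphi(\infty)$. Thus $\Gamma(r)\le\Gamma_*$.

Next consider (17), with $i\ne j$ and $s\ge1$. A time $y\in[s+\xi,t]$ belongs to $\big((X_i\cup X_j)\cap(s,t]\big)+[0,\xi)$ exactly when
$$\operatorname{frac}(y/h_i)<\xi/h_i\quad\text{or}\quad\operatorname{frac}(y/h_j)<\xi/h_j.$$
The ratio $h_i/h_j$ is a noninteger rational power of two, so it is irrational. By Weyl's theorem, the density of these times converges, uniformly in $s$ as $t-s\to\infty$, to
$$1-(1-\xi/h_i)_+(1-\xi/h_j)_+\ \ge\ \chi(2^{-1/L}r\xi)\ \ge\ 2^{-1/L}\chi(r\xi).$$
Apply Fatou's lemma to (19), along any sequence of intervals whose lengths tend to infinity. It follows that $Y_{\{i,j\}}=X_i\cup X_j$ satisfies (8) for every $0<\gamma<2^{-1/L}\Gamma_*$.

Now take $X$ in (5) uniformly among $X_1^T,\dots,X_M^T$. This is allowed because $h_i>1/r$, and it gives $\Gamma(r)\ge(1-1/M)\gamma$. Letting $M\to\infty$, then $\gamma\uparrow2^{-1/L}\Gamma_*$, and then $L\to\infty$ proves (16). The attainment statement follows from (8) and Lemmas 3 and 2, as in Theorem 1(a). ∎

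**Remark 5.** For a two-state link,
$$\varphi(h)=-\log\frac{\mu+\lambda e^{-(\lambda+\mu)h}}{\lambda+\mu}.$$
Here $\psi>0$ and $\int_0^\infty\psi=\lambda$, so $\Gamma$ increases continuously and strictly from $0$ to $\lambda$. As $r\downarrow0$, $\Gamma(r)\sim2r\log(1+\lambda/\mu)$. The schedule (17) uses only the agent's label, $r$ and $L$. It does not use $N$, $k$, $\lambda$ or $\mu$.

**Corollary 1.** Under Assumptions 1–3, let the reference link have two states. Let $\mathcal T$ consist of all teams with $N_0\le N\le N_1$, where $N_0>k$ is an integer and $N_0\le N_1\le\infty$. For $\kappa\ge0$ with $0<\kappa+2a<k\lambda$, let $r_*>0$ be the unique solution of
$$2kr_*^2\int_0^{1/r_*}\varphi(h)\,dh=\kappa+2a.$$
The infimum of $r$ such that $(\kappa,r)$ is attainable by a time-triggered protocol is $r_*$. The infimum over all protocols is
$$\begin{cases}r_*,&N_1\ge2N_0,\\ 0,&N_1<2N_0.\end{cases}$$

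*Proof:* The first claim follows from Theorem 1(a), Theorem 1(c) and Theorem 3. If $N_1\ge2N_0$, disjoint teams of size $N_0$ show that $\mathcal T$ is mergeable, and Theorem 1(b) applies. If $N_1<2N_0$, the family is not decomposable, and Theorem 2(b) applies. ∎

**Remark 6.** Size is not the only useful prior information. If every possible team contains one designated label, then $\mathcal T$ is not decomposable. Theorem 2(b) then applies without any upper bound on $N$.

## IV. NUMERICAL RESULTS

Consider a spacecraft formation like the ten-spacecraft example in [1], using the Clohessy–Wiltshire equations about a circular orbit. With triaxial acceleration inputs and position outputs, Assumption 1 holds with $a=0$.

Take $k=1$ and a two-state link with $\lambda=\mu=1$ in normalized time. Then $\varphi(h)=h-\log\cosh h$, and
$$\Gamma(r)=1-2r^2\int_0^{1/r}\log\cosh h\,dh.$$
Table I evaluates the limits for two kinds of prior information, both compatible with $N=10$. Its entries come from the formulas above, not from simulated trajectories.

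**TABLE I. Supremum of the attainable mean-square decay rate $\kappa$**

| Prior information | Protocols | $r=0.1$ | $r=0.5$ | $r=1$ | $r=2$ |
|---|---|---|---|---|---|
| $5\le N\le10$ | time-triggered | 0.130 | 0.492 | 0.695 | 0.837 |
| $5\le N\le10$ | all | 0.130 | 0.492 | 0.695 | 0.837 |
| $6\le N\le11$ | time-triggered | 0.130 | 0.492 | 0.695 | 0.837 |
| $6\le N\le11$ | all | 1 | 1 | 1 | 1 |

Under the first kind of information, five spacecraft that agree cannot exclude the presence of five more. No triggering rule then guarantees $\kappa=0.5$ with an event rate of $0.5$ or less. Under the second kind, any six spacecraft form a majority, and (15) guarantees the same decay rate with finitely many events.

## V. CONCLUSION

When Markovian links can be discovered only by transmitting, the benefit of event-triggering for mean-square consensus depends on prior information about the team. If possible teams can merge, time-triggered protocols already attain the optimal trade-off between event rate and decay rate, apart from its boundary. If no possible team splits into possible teams, finitely many events give every decay rate below the limit for unrestricted communication. Bounded deception attacks on the outputs add only a mean-square error proportional to their bound.

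Attainability on the boundaries remains open, as does the exact trade-off for families that are decomposable but not mergeable. Directed links, finite packet sizes and attacks on packets lie outside the present model.
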